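\documentclass[12pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\sketch}[1]{\noindent\textbf{Proof sketch}\ \textit{#1}\hfill$\blacksquare$\medskip}

\begin{document}
\title{Best Subset of Groups Selection beyond the $1/\sqrt2$ Isometry Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Best subset of groups selection looks for the few groups of predictors that explain a response. For groupwise orthonormal designs, group splicing is known to find them in polynomial time if the block isometry constant is at most $0.188$ and the weakest signal grows with the model size. For convex relaxations the best known constant is $1/\sqrt2$, which is sharp over arbitrary designs. We show that for groupwise orthonormal designs the sharp constant is $\sqrt3-1$. More generally, we determine the region of lower and upper sparse eigenvalues that implies the null space property at large sparsity. Throughout this region, a polynomial-time algorithm recovers the true groups without knowing their number, under a signal condition with no model-size factor. Under a hardness hypothesis for sparse principal components, the boundary of the region is the limit of all polynomial-time algorithms whenever the lower eigenvalue is at least $1/3$, and none can tolerate an isometry constant above $3/4$.
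\end{abstract}

\section{Introduction}
Suppose that $p$ predictors are partitioned into groups $G_1,\dots,G_J$ of sizes at most $p_{\max}$, and that the response $y\in\mathbb R^n$ follows
\[
y=\sum_{j=1}^J X_j\beta^*_j+\varepsilon ,
\]
where $X_j$ and $\beta_j^*$ collect the columns and coefficients of group $G_j$. Let $\A^*=\{j:\beta_j^*\ne0\}$, $s^*=|\A^*|\ge1$ and $\vartheta=\min_{j\in\A^*}\|\beta_j^*\|_2^2$. Best subset of groups selection (BSGS) estimates $\A^*$ by solving
\begin{equation}\label{eq:bsgs}
\min_\beta\ L(\beta)=\frac1{2n}\|y-X\beta\|_2^2\quad\text{s.t. at most $T$ groups of $\beta$ are nonzero}.
\end{equation}
This problem is NP-hard in general. We ask for which designs and signals $\A^*$ can still be found in polynomial time. As in \cite{ZZZW}, every group is orthonormalized:
\begin{equation}\label{eq:orth}
X_j^\top X_j/n=I,\qquad j=1,\dots,J.
\end{equation}
Correlation across groups is measured by bounds $m\le1\le M$ on the eigenvalues of the Gram matrices of $2s^*$ groups, or by the isometry constant $\delta=\max\{1-m,M-1\}$.

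Zhang, Zhu, Zhu and Wang \cite{ZZZW} extended the splicing method of \cite{abess} to groups. They proved that it selects $\A^*$ in polynomial time under a correlation condition for which $\delta\le0.188$ suffices, provided that
\begin{equation}\label{eq:old}
\vartheta\gg T_{\max}\,p_{\max}\log p\,\log\log n/n .
\end{equation}
Here $T_{\max}$ is the largest model size tried, and the correlation condition is imposed on $2T_{\max}$ groups. For groups of size one, the model-size factor in \eqref{eq:old} is known to be removable. This was shown for multi-stage convex relaxation \cite{TZ}, for concave penalties under a restricted eigenvalue condition \cite{FZ}, and for hard thresholding pursuit under a small isometry constant of order $3s^*$ \cite{FAHTP}. Sequential convex relaxation has also been analyzed under null space conditions \cite{BYP}.

The weakest known requirement on $\delta$ comes from compressed sensing. Cai and Zhang \cite{CZ} proved that $\ell_1$ minimization succeeds if $\delta<1/\sqrt2$, or after rescaling if $M/m<3+2\sqrt2$. Chen and Li \cite{CL} extended this to groups, and R.~Y.~Zhang \cite{RZ} recently obtained optimal Lasso error bounds up to the same threshold. The examples in \cite{DG,CZ,CL} show that $1/\sqrt2$ cannot be raised in general. Those examples do not satisfy \eqref{eq:orth}, since their squared column norms are close to $(1+1/\sqrt2)n$.

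On the negative side, negatively spiked sparse principal component analysis (PCA) gives evidence that sparse regression is hard for ill-conditioned designs \cite{KKMR,BDT}. Lin, Mirrokni and Woodruff \cite{LMW} gave a conditional lower bound on how the output sparsity must grow with the restricted condition number. We know of no earlier upper and lower bounds that meet at explicit values of $(m,M)$.

Our results are governed by the continuous nondecreasing function $\Phi:(0,1]\to(0,\infty]$,
\begin{equation}\label{eq:Phi}
\Phi(m)=\begin{cases}
m(5-m)/(1-m), & 0<m\le1/3,\\
(1-2m^2)/(1-2m), & 1/3\le m<1/2,\\
\infty, & m\ge1/2 .
\end{cases}
\end{equation}
We make three contributions.
\begin{itemize}
\item Under \eqref{eq:orth}, the condition $M<\Phi(m)$ implies a robust null space property once the sparsity exceeds a constant. In terms of $\delta$ it reads $\delta<\sqrt3-1\approx0.732$. This goes past $1/\sqrt2\approx0.707$ even for groups of size one.
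\item For every fixed pair with $M<\Phi(m)$ and every unknown $s^*$, a polynomial-time algorithm returns $\A^*$ and the global solution of \eqref{eq:bsgs} at $T=s^*$. It needs only $\vartheta\gtrsim\sigma^2(p_{\max}+\log J)/n$, where $\sigma$ is the noise level.
\item The curve $\Phi$ is exact for $\ell_1$ minimization. Under a sparse PCA hypothesis, it is exact for all polynomial-time algorithms when $m\ge1/3$.
\end{itemize}

\subsection{Organization}
Section 2 describes the algorithms. Section 3 states the conditions, the statistical and convergence guarantees, and the lower bounds. Section 4 lists what remains open. Complete proofs are in the appendix.

\subsection{Notations}
For $u\in\mathbb R^p$, $u_j$ is its $j$th group and $u_\A$ is $u$ with the groups outside $\A$ set to zero. We write $\|u\|_{2,1}=\sum_j\|u_j\|_2$, and $\|u\|_{[s]}=\max_{|\A|\le s}\|u_\A\|_2$. For $v\in\mathbb R^n$, let $\|v\|_n=\|v\|_2/\sqrt n$. The projection onto the span of the groups in $\A$ is $H_\A$, and $R(\A)=\|(I-H_\A)y\|_n^2$. The oracle estimator $\beta^o$ is the least-squares estimator on $\A^*$. Symmetric difference is written $\triangle$. We put
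\[
\omega=p_{\max}+\log J,\qquad \tau=\sigma\sqrt{\omega/n}.
\]
All designs satisfy \eqref{eq:orth}.

\section{Methodology}
Section 2.1 treats a given model size, and Section 2.2 chooses the size from the data.

\subsection{Convex splicing algorithm}
Group splicing exchanges selected and unselected groups according to scores computed one group at a time. We let a convex program decide the exchange. The selected groups are left unpenalized, the others carry a group Lasso penalty, and the $T$ largest groups of the solution form the next selected set.

\begin{algorithm}[h]
\caption{Convex splicing (CSplicing)}\label{alg:c}
\begin{algorithmic}[1]
\REQUIRE $X,\ y,\ \{G_j\},\ T,\ \lambda$.
\STATE $\A^0=\emptyset$.
\FOR{$k=0,\dots,\lfloor\log_2T\rfloor$}
\STATE Let $\beta^{k+1}$ minimize $L(\beta)+\lambda\sum_{j\notin\A^k}\|\beta_j\|_2$ up to additive error $\lambda^2$.
\STATE Let $\A^{k+1}$ consist of $T$ groups with the largest $\|\beta_j^{k+1}\|_2$, ties broken arbitrarily.
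\ENDFOR
\ENSURE the last selected set.
\end{algorithmic}
\end{algorithm}

This iteration is a group version of multi-stage convex relaxation \cite{TZ} and iterative support detection \cite{WY}. Our contribution is the range of designs on which it is proved to work.

\subsection{Adaptive convex splicing algorithm}
Candidate sets are compared through
\[
\mathrm{GIC}(\A)=n\log R(\A)+\xi\,\omega\,|\A| ,
\]
a variant of the group information criterion of \cite{ZZZW}. Algorithm~\ref{alg:s} collects candidates over all model sizes and a dyadic grid of penalties. Models with at most $T_0$ groups, where $T_0$ is a constant, are listed directly.

\begin{algorithm}[h]
\caption{Sequential convex splicing (SCSplicing)}\label{alg:s}
\begin{algorithmic}[1]
\REQUIRE $X,\ y,\ \{G_j\},\ T_{\max},\ T_0,\ \lambda_{\min},\ \xi$.
\STATE Let $\mathcal C$ contain all sets of at most $\min\{T_0,T_{\max}\}$ groups.
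\FOR{$T=1,\dots,T_{\max}$ and each $\lambda=2^{-i}\|y\|_n\ge\lambda_{\min}$, $i=0,1,\dots$}
\STATE Add the output of CSplicing$(X,y,\{G_j\},T,\lambda)$ to $\mathcal C$.
\ENDFOR
\ENSURE $\hat\A=\arg\min_{\A\in\mathcal C}\mathrm{GIC}(\A)$ and the least-squares estimator $\hat\beta$ on $\hat\A$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical properties}
We begin with the conditions. The first concerns the noise.
\begin{itemize}
\item[(A1)] The $\varepsilon_i$ are independent and centered, $\E e^{t\varepsilon_i}\le e^{\sigma^2t^2/2}$ for all $t$, and $n^{-1}\sum_i\E\varepsilon_i^2\ge\sigma^2/\nu$, for some $\sigma>0$ and $\nu\ge1$.
\end{itemize}
This covers all nondegenerate i.i.d.\ centered sub-Gaussian errors, with $\nu=1$ in the Gaussian case.

The design satisfies the group sparse Riesz condition $\mathrm{GSRC}(2s;m,M)$ if
\[
m\|u\|_2^2\le\|Xu\|_n^2\le M\|u\|_2^2\quad\text{for all $u$ with at most $2s$ nonzero groups}.
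\]
\begin{itemize}
\item[(A2)] $X$ satisfies $\mathrm{GSRC}(2s^*;m,M)$ with $0<m\le1\le M<\Phi(m)$.
\end{itemize}
Since $\Phi(3-2\sqrt2)=1$, (A2) forces $m>3-2\sqrt2$. For such $m$ we have $\Phi(m)/m>3+2\sqrt2$, so (A2) is strictly weaker than the Cai--Zhang condition. For example, the admissible ratio $M/m$ goes up to $7$ at $m=1/3$ and $8.5$ at $m=0.4$, and it is unbounded at $m=1/2$. The equation $2-m=\Phi(m)$ has the root $m=2-\sqrt3$. Hence (A2) holds whenever $\delta<\sqrt3-1$.

We attach a constant $s_0=s_0(m,M)$ to each pair in (A2). If $M/m<3+2\sqrt2$ or $m>1/2$, set $s_0=0$. Otherwise consider the sequence
\[
\zeta_s=\frac{2s+\sqrt{s/2}}{2s-1},
\]
which decreases to one, and let $s_0\ge0$ be the least integer for which $\zeta=\zeta_{s_0+1}$ satisfies
\begin{equation}\label{eq:s0}
\zeta(1-m)<1,\qquad 1+\zeta(M-1)<\Phi\bigl(1-\zeta(1-m)\bigr).
\end{equation}
For $(m,M)=(1-\delta,1+\delta)$, this gives $s_0=0$ if $\delta<1/\sqrt2$, and $s_0=O((\sqrt3-1-\delta)^{-2})$ in general.

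The last two conditions concern the signal and the inputs of Algorithm~\ref{alg:s}.
\begin{itemize}
\item[(A3)] $\vartheta\ge C_0\,\xi\,\sigma^2(p_{\max}+\log J)/n$, where $C_0$ is a large constant depending only on $(m,M)$.
\item[(A4)] $\xi\ge600\nu^2$, $\ s^*\le T_{\max}\le\min\{J,n/(\xi\omega)\}$, $\ T_0\ge s_0$, and $0<\lambda_{\min}\le\tau$.
\end{itemize}
One may take $\xi$ constant, or let it diverge slowly if $\nu$ is unknown. Compared with \eqref{eq:old}, (A3) has no factor $T_{\max}$, and the product $p_{\max}\log p$ becomes a sum. The floor $\lambda_{\min}$ affects only the running time, and only logarithmically, so a very crude lower bound on $\sigma$ is enough. We have not optimized the numerical constants in (A3) and (A4).

\subsection{Statistical properties}
\subsubsection{Null space property}
The key result is deterministic.
\begin{theorem}\label{thm:nsp}
Let $0<m\le1\le M<\Phi(m)$. There are $\rho\in(0,1)$ and $\Gamma<\infty$, depending only on $(m,M)$, with the following property. If $s_0<s\le J$ and $X$ satisfies $\mathrm{GSRC}(2s;m,M)$, then
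\begin{equation}\label{eq:nsp}
\|h\|_{[s]}\le\frac{\rho}{\sqrt s}\|h_{\B^c}\|_{2,1}+\Gamma\|Xh\|_n\qquad\text{for all $h\in\mathbb R^p$ and $|\B|\le s$}.
\end{equation}
\end{theorem}
\sketch{By \eqref{eq:orth}, the form $\|Xu\|_n^2-\|u\|_2^2$ has no diagonal blocks, so independent sampling of groups estimates it without bias. This extends both spectrum bounds to dense vectors. We write $h=z-w$ and apply the lower bound to $z$ and the upper bound to $w$, with different sampling probabilities. Optimizing group by group leaves an inequality in one variable, which is tight on the curve $\Phi$.}

Random sparsification goes back to Maurey, and it was used to transfer lower eigenvalue bounds in \cite{Oli,LM}. The comparison of two test vectors is from \cite{CZ}, where they must share one sparsification so that their variances cancel. The new point is that \eqref{eq:orth} makes the variances known, so the two vectors can be sparsified differently.

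\subsubsection{Support recovery}
\begin{theorem}\label{thm:supp}
Assume (A1), (A2) and $s^*>s_0$. There are $C_1,C_2$, depending only on $(m,M)$, such that the following holds with probability at least $1-p^{-2}$. For $T=s^*$ and every $\lambda\in[C_1\tau,\sqrt\vartheta/C_2]$, the iterates of Algorithm~\ref{alg:c} satisfy
\[
|\A^k\triangle\A^*|\le2^{-k}s^* ,
\]
and the output is $\A^*$.
\end{theorem}
\sketch{As in \cite{TZ}, we measure the distance to the oracle estimator. If $D$ groups are misclassified, Theorem~\ref{thm:nsp} bounds this distance by a multiple of $\lambda\sqrt D$. Each error at the next step uses up a multiple of $\vartheta$ of the squared distance, so $D$ is halved.}

\subsubsection{Selection consistency}
The next theorem is our main result.
\begin{theorem}\label{thm:main}
Assume (A1)--(A4). With probability at least $1-p^{-2}$, $\A^*$ is the unique minimizer of $\mathrm{GIC}$ among all sets of at most $T_{\max}$ groups, and Algorithm~\ref{alg:s} returns $\hat\A=\A^*$.
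\end{theorem}
\sketch{A competitor that adds clearly more groups than it omits loses through the penalty. Any other competitor has a union with $\A^*$ of fewer than $2.2s^*$ groups. There the design is still nondegenerate, and the competitor loses through the omitted signal. Theorem~\ref{thm:supp} or the initial list puts $\A^*$ in $\mathcal C$.}

Nothing is assumed about sets of more than $2s^*$ groups, however large $T_{\max}$ is. Sets of equal size have equal penalties, which gives the following consequence.
\begin{corollary}
On the event of Theorem~\ref{thm:main}, $\hat\beta=\beta^o$, and $\hat\beta$ is the unique global solution of \eqref{eq:bsgs} with $T=s^*$.
\end{corollary}

\subsection{Convergence properties}
Theorem~\ref{thm:supp} shows that the number of misclassified groups decays geometrically. This leads to the following bound on the total work.
\begin{theorem}\label{thm:time}
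Let $\ell=1+\log_2\max\{1,\|y\|_n/\lambda_{\min}\}$. Algorithm~\ref{alg:s} solves at most $\ell\,T_{\max}(1+\log_2T_{\max})$ convex programs and uses $(J^{T_0}+\ell^2)\,\mathrm{poly}(n,p)$ arithmetic operations.
\end{theorem}
With $T_0=s_0$, the time is polynomial for each fixed $(m,M)$. The exponent $s_0$ can grow as $(m,M)$ approaches the curve. The listing is needed only to cover $s^*\le s_0$. One may take $T_0=0$ if $s^*>s_0$, and in particular if $\delta<1/\sqrt2$ or $m>1/2$.

\subsection{Optimality of the conditions}
Above the curve, the null space property fails.
\begin{theorem}\label{thm:sharp}
Let $0<m<1/2$ and $M>\max\{1,\Phi(m)\}$. For every large $s$, there are a design with $p_{\max}=1$ satisfying $\mathrm{GSRC}(2s;m,M)$, a nonzero $s$-sparse $\beta$, and a vector $\beta'$ with disjoint support, such that $X\beta=X\beta'$ and $\|\beta\|_1=\|\beta'\|_1$.
\end{theorem}

To address arbitrary algorithms, let $k\to\infty$, $N=k^3$ and $n_0=\lceil k^{3/2}\rceil$. Consider an $n_0\times N$ matrix $W$. Under the null law its rows are i.i.d.\ $\mathcal N(0,I)$. Under the planted law, a set $U$ of $k$ coordinates is drawn uniformly and the rows are i.i.d.\ $\mathcal N(0,I-\one_U\one_U^\top/(k+1))$.
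\begin{itemize}
\item[(H)] No randomized polynomial-time test distinguishes these two laws with both error probabilities tending to zero.
\end{itemize}
This is a version of the near-critical negative spike hypothesis of \cite{KKMR,BDT} in which the spike has entries of one sign. It is unproved. Appendix~\ref{app:ld} gives the usual low-degree evidence for it.

\begin{theorem}\label{thm:hard}
Assume (H). Let $0<m<1/2$ and $M>\Psi(m):=(1-2m^2)/(1-2m)$. No randomized polynomial-time algorithm finds $\A^*$ with probability tending to one uniformly over the models that satisfy $\mathrm{GSRC}(2s^*;m,M)$ and
\[
p_{\max}=1,\quad s^*=k-1,\quad J=N-1,\quad n=n_0+1,\quad \varepsilon\sim\mathcal N(0,2I),\quad\vartheta\ge1/2 .
\]
\end{theorem}
\sketch{Following \cite{KKMR,BDT}, we regress one column of $W$ on the others. That design is nearly singular in one sparse direction. We append a single constant row, whose response can be simulated without knowing $U$. Varying the size of this row moves the spectrum bounds along the curve $\Psi$.}

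For large $k$ and constant $\xi$, these models meet the signal and sample size requirements of Theorem~\ref{thm:main}. Since $\Psi=\Phi$ on $[1/3,1/2)$, Theorems~\ref{thm:main} and \ref{thm:hard} locate the computational threshold exactly on that range, given (H). Also $2-m>\Psi(m)$ for $m<1/4$, so every $\delta>3/4$ is hard.

Finally, with $\xi$ constant, the order of (A3) cannot be lowered under (A1).
\begin{proposition}\label{prop:signal}
Let $J\ge32$ and $s^*\le J/2$. In each of the following settings, every estimator of $\A^*$ errs with probability at least $1/2$ on some model.
\begin{itemize}
\item[(i)] The design is arbitrary, $\varepsilon\sim\mathcal N(0,\sigma^2I)$, and $\vartheta=\sigma^2\log(J/2)/(2n)$.
\item[(ii)] The groups have equal size, $X/\sqrt n$ consists of the first $p\le n$ columns of $I_n$, (A1) holds with $\nu=2$, and $\vartheta=\sigma^2p_{\max}/n$.
\end{itemize}
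\end{proposition}
Part (ii) uses errors of unequal variance. For i.i.d.\ Gaussian errors we claim optimality only when $p_{\max}=O(\log J)$; see \cite{BMNT} for larger groups in the sequence model.

\section{Conclusion}
Under groupwise orthonormalization, exact selection is possible in polynomial time whenever $M<\Phi(m)$, with a signal condition that does not involve the model size. The curve is exact for $\ell_1$ minimization, and under (H) it is exact for all efficient methods when $m\ge1/3$.

Several questions remain. For $m<1/3$ there is a gap between $\Phi$ and $\Psi$; in terms of $\delta$ it is the interval $[\sqrt3-1,3/4]$. We do not know whether $s_0$ can always be taken to be zero. Our guarantees concern convex splicing, and we make no claim that the cheaper exchange step of \cite{ZZZW} attains them. We have not compared the two numerically.

\appendix
\section{Technical proofs}
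\subsection{Auxiliary lemmas}
Let $E=X^\top X/n-I$. By \eqref{eq:orth}, its diagonal blocks vanish. The averaging in part (i) below is known for scalar groups \cite{KZ}.

\begin{lemma}\label{lem:ext}
Suppose $X$ satisfies $\mathrm{GSRC}(2s;m,M)$.
\begin{itemize}
\item[(i)] If $v$ is supported on $N$ groups and $\chi(N)=\max\{1,(N-1)/(2s-1)\}$, then
\[
-(1-m)\chi(N)\|v\|_2^2\le v^\top Ev\le(M-1)\chi(N)\|v\|_2^2 .
\]
\item[(ii)] Let $\eta\ge0$ and $\pi\in[0,1]^J$ with $\sum_j\pi_j\le2s(1+\eta)$. Suppose $u_j=0$ whenever $\pi_j=0$, and put $V=\sum_{\pi_j>0}\|u_j\|_2^2/\pi_j$. Then
\[
-(1+\eta)\zeta_s(1-m)V\le\|Xu\|_n^2-\|u\|_2^2\le(1+\eta)\zeta_s(M-1)V .
\]
\end{itemize}
\end{lemma}
\begin{proof}
(i) Only $N>2s$ needs proof. Let $\A$ be a uniformly random set of $2s$ of the $N$ groups. Then
\[
\E\,v_\A^\top Ev_\A=\frac{2s(2s-1)}{N(N-1)}v^\top Ev,\qquad \E\|v_\A\|_2^2=\frac{2s}N\|v\|_2^2 .
\]
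Apply GSRC to $v_\A$ and take expectations.

(ii) Let $b_j$ be independent Bernoulli$(\pi_j)$ variables and $v_j=b_ju_j/\pi_j$, with $v_j=0$ if $\pi_j=0$. As $E$ has no diagonal blocks, $\E\,v^\top Ev=u^\top Eu$. Put $N=\sum_ib_i$ and $N_j=N-b_j$. By independence,
\[
\E\bigl[\chi(N)\|v\|_2^2\bigr]=\sum_{\pi_j>0}\frac{\|u_j\|_2^2}{\pi_j}\cdot\frac{\E\max\{2s-1,N_j\}}{2s-1}.
\]
The mean and variance of $N_j$ are at most $K=2s(1+\eta)$. Hence
\[
\E\max\{2s-1,N_j\}\le K+\E(N_j-\E N_j)_+\le K+\sqrt K/2\le(1+\eta)\zeta_s(2s-1).
\]
Now apply (i) to $v$ and take expectations.
\end{proof}

\begin{lemma}\label{lem:noise}
Assume (A1) and (A2). With probability at least $1-p^{-2}$, all of the following hold.
\begin{itemize}
\item[(a)] $\|X_j^\top(y-X\beta^o)\|_2/n\le4\tau$ for $j\notin\A^*$, and $\|\beta^o_j-\beta^*_j\|_2\le10\tau$ for $j\in\A^*$.
\item[(b)] For every $\A$, with $a=|\A\setminus\A^*|$ and $b=|\A^*\setminus\A|$,
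\[
\|(H_{\A\cup\A^*}-H_{\A^*})\varepsilon\|_n^2\le11a\tau^2,\qquad\|(H_{\A\cup\A^*}-H_{\A})\varepsilon\|_n^2\le11(a+b)\tau^2 .
\]
\item[(c)] If $n\ge256\nu^2\omega$, then $\sigma^2/(2\nu)\le\|\varepsilon\|_n^2\le5\sigma^2$.
\end{itemize}
\end{lemma}
\begin{proof}
By \cite{HKZ}, a fixed matrix $B$ of rank at most $r$ and operator norm at most one satisfies
\begin{equation}\label{eq:hkz}
P\bigl(\|B\varepsilon\|_2^2>\sigma^2(2r+3t)\bigr)\le e^{-t}.
\end{equation}
If $r\le Dp_{\max}$, the choice $t=3D\omega$ gives $\|B\varepsilon\|_2^2/n\le11D\tau^2$ except with probability $e^{-3D\omega}$.

For (a), take $D=1$. Let $B=X_j^\top(I-H_{\A^*})/\sqrt n$, or let $B$ be $\sqrt{nm}$ times the $j$th block row of the pseudoinverse of the columns in $\A^*$. Note that $\sqrt{11/m}<10$. The failure probability is at most $Je^{-3\omega}\le e^{-2\omega}$.

For (b), the first projection has rank at most $ap_{\max}$ and is determined by $D=a$ indices. The second has rank at most $bp_{\max}$ and is determined by $D=a+b$ indices. The failure probability is at most $2\sum_{D\ge1}J^De^{-3D\omega}\le3e^{-2\omega}$.

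For (c), the upper bound is \eqref{eq:hkz} with $r=t=n$. Independent $Y_i\ge0$ satisfy $P(\sum_i(Y_i-\E Y_i)\le-t)\le\exp\{-t^2/(2\sum_i\E Y_i^2)\}$ \cite{Mau}. Since $\E\varepsilon_i^4\le16\sigma^4$, the lower bound fails with probability at most $e^{-n/(128\nu^2)}$. So (c) fails with probability at most $2e^{-2\omega}$.

The total is $6e^{-2\omega}\le p^{-2}$, because $e^\omega\ge eJp_{\max}\ge ep$.
\end{proof}

The last lemma describes the Gram matrices behind Theorems~\ref{thm:sharp} and \ref{thm:hard}.
\begin{lemma}\label{lem:model}
Let $0<\mu<1/2$, and suppose that either
\begin{itemize}
\item[(i)] $r=0$ and $\gamma=\Psi(\mu)-1$, or
\item[(ii)] $3-2\sqrt2<\mu<1/3$, $\ r=(1-3\mu)/(1+\mu)$ and $\gamma=\Phi(\mu)-1$.
\end{itemize}
Put $q=r/(1+r)$ and $\theta=q+\gamma/2$. For a set $S$ of $s$ coordinates, let $f_1=s^{-1/2}\sum_{i\in S}u_i$, $f_2=s^{-1/2}\sum_{i\notin S}u_i$, and
\[
Q(u)=\|u\|_2^2-f_1^2-rf_2^2+\theta(f_1+f_2)^2 .
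\]
Then $\mu\|u\|_2^2\le Q(u)\le(1+\gamma)\|u\|_2^2$ for all $2s$-sparse $u$.
\end{lemma}
\begin{proof}
In both cases $\gamma>0$ and $0\le r<1/2$. By Cauchy--Schwarz, $f_1^2+rf_2^2\ge q(f_1+f_2)^2$ and $(f_1+f_2)^2\le2\|u\|_2^2$. This gives the upper bound.

Let $\alpha=1-\mu$, and suppose $u$ has $xs$ nonzero entries in $S$, where $0\le x\le1$. Then $\|u\|_2^2\ge f_1^2/x+f_2^2/(2-x)$, so
\[
Q(u)-\mu\|u\|_2^2\ge\Bigl(\frac\alpha x+\theta-1\Bigr)f_1^2+2\theta f_1f_2+\Bigl(\frac\alpha{2-x}+\theta-r\Bigr)f_2^2 .
\]
The last coefficient is at least $1/4-rq>0$. This settles $x=0$, where the terms with $f_1$ are absent. For $x>0$, the determinant of this form times $x(2-x)$ is
\begin{align*}
F(x)&=\alpha^2+\alpha(\theta-1)x+\alpha(\theta-r)(2-x)-\tfrac12(1+r)\gamma x(2-x)\\
&=F(1)+\alpha(1-r)(1-x)+\tfrac12(1+r)\gamma(1-x)^2\ \ge\ F(1).
\end{align*}
Here $F(1)=\alpha^2+\alpha(\gamma+2q-1-r)-(1+r)\gamma/2$. In case (i), $F(1)=\gamma(1-2\mu)/2-\alpha\mu=0$. In case (ii), $1+r=2\alpha/(1+\mu)$, $2\alpha q=1-3\mu$ and $\alpha\gamma=-\mu^2+6\mu-1$, so
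\[
(1+\mu)F(1)=\mu\alpha\gamma-\alpha^3+(1-3\mu)(1+\mu)=0 .
\]
The form is therefore nonnegative.
\end{proof}

\subsection{Proof of Theorem \ref{thm:nsp}}
\begin{proof}
It is enough to take $h\ne0$ and to let $\B$ consist of its $s$ largest groups. Scale $h$ so that $\|h_\B\|_2^2=s$, and put $t_j=\|h_j\|_2\le1$ for $j\notin\B$. Groups outside $\B$ with $t_j=0$ are ignored. We will find $\eta,\Gamma>0$, depending only on $(m,M)$, such that
\begin{equation}\label{eq:goal}
\Lambda:=\sum_{j\notin\B}t_j\le(1+\eta)s\quad\Longrightarrow\quad\|Xh\|_n\ge\sqrt s/\Gamma .
\end{equation}
This gives \eqref{eq:nsp} with $\rho=1/(1+\eta)$. We treat the three cases in the definition of $s_0$.

\medskip\noindent\emph{Case 1: $m>1/2$.} Draw $j\notin\B$ with probability $t_j/\Lambda$ and form the vector $\Lambda h_{\{j\}}/t_j$. Let $v$ be the average of $s$ independent copies, with $v=0$ if $\Lambda=0$. Then $\E v=h_{\B^c}$ and $\|v\|_2^2\ge\Lambda^2/s$. By GSRC and \eqref{eq:orth},
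\[
m(s+\Lambda^2/s)\le\E\|X(h_\B+v)\|_n^2\le\|Xh\|_n^2+\Lambda^2/s .
\]
So $\|Xh\|_n^2\ge\{m-(1-m)(1+\eta)^2\}s$, which proves \eqref{eq:goal} for small $\eta$.

\medskip\noindent\emph{Case 2: $M/m<3+2\sqrt2$.} This is the argument of \cite{CZ}. Enlarging $M$ slightly if needed, assume $M>m$. The polytope $\{\pi\in[0,1]^{\B^c}:\sum_j\pi_j\le s\}$ has $0$--$1$ vertices. Hence there is a random set of at most $s$ groups with inclusion probabilities $\pi_j=t_j/(1+\eta)$. Let $v_j=h_j/\pi_j$ on this set and $v_j=0$ elsewhere. Then $\E v=h_{\B^c}$ and $\|v\|_2^2\le(1+\eta)^2s$.

Put $x=M/(M-m)$, $z=xh_\B+v/2$ and $w=(x-1)h_\B-v/2$. Since $z-w=h_\B+v$ and $z+w=(2x-1)h_\B$, GSRC gives
\[
\Bigl\{\frac{mM}{M-m}-\frac{(M-m)(1+\eta)^2}4\Bigr\}s\le\E\bigl[\|Xz\|_n^2-\|Xw\|_n^2\bigr]\le(2x-1)\sqrt{Ms}\,\|Xh\|_n .
\]
As $(M-m)^2<4mM$, this proves \eqref{eq:goal} for small $\eta$.

\medskip\noindent\emph{Case 3: all remaining pairs.} We proceed in four steps.

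\emph{Step 1: parameters.} Let $\zeta=\zeta_{s_0+1}\ge\zeta_s$. By \eqref{eq:s0} and continuity, there is $\mu$ with $0<\mu<1-\zeta(1-m)$ and $\Phi(\mu)>1+\zeta(M-1)$. Since $m\le1/2$, we have $\mu<1/2$. Put
\[
\alpha=1-\mu>\tfrac12,\qquad\gamma=\Phi(\mu)-1>0,\qquad c=\min\{2,(1+\mu)/\alpha\}\in(1,2].
\]
Choose $\eta\in(0,1)$ so small that
\[
(1+\eta)\zeta(1-m)\le\alpha-2\eta,\qquad(1+\eta)\zeta(M-1)\le\gamma .
\]

\emph{Step 2: two test vectors.} Define
\[
(\pi_j,\pi_j')=\begin{cases}(1,\ 2-c),&j\in\B,\\(t_j,\ \min\{1,ct_j\}),&j\notin\B.\end{cases}
\]
Both sequences lie in $[0,1]$ and sum to at most $2s(1+\eta)$. Let
\[
x_j=\frac{\pi_j'(\pi_j-\alpha)}{\alpha\pi_j'+\gamma\pi_j},\qquad z_j=(1+x_j)h_j,\qquad w_j=x_jh_j .
\]
Then $z-w=h$, and $w_j=0$ if $\pi_j'=0$. Also $|x_j|\le|\pi_j-\alpha|/\alpha\le1$. On $\B$ we have $x_j\ge0$, so $\|z_\B\|_2^2\ge s$. Lemma~\ref{lem:ext}(ii), applied to $(z,\pi)$ and to $(w,\pi')$, gives
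\[
\|Xz\|_n^2\ge2\eta s+\sum_j\Bigl(1-\frac\alpha{\pi_j}\Bigr)\|z_j\|_2^2,\qquad
\|Xw\|_n^2\le\sum_{\pi_j'>0}\Bigl(1+\frac\gamma{\pi_j'}\Bigr)\|w_j\|_2^2 .
\]
The number $x_j$ maximizes $(1-\alpha/\pi_j)(1+x)^2-(1+\gamma/\pi_j')x^2$, and the maximum is $\varphi(\pi_j,\pi_j')$, where
\[
\varphi(\pi,\pi')=\frac{(\pi-\alpha)(\pi'+\gamma)}{\alpha\pi'+\gamma\pi}.
\]
If $\pi_j'=0$, then $x_j=0$ and the coefficient $1-\alpha/\pi_j$ again equals $\varphi(\pi_j,\pi'_j)$. With $\varphi_0=\varphi(1,2-c)$, we obtain
\begin{equation}\label{eq:diff}
\|Xz\|_n^2-\|Xw\|_n^2\ge2\eta s+\varphi_0s+\sum_{j\notin\B}t_j^2\,\varphi(t_j,\pi_j').
\end{equation}
Note that $0<\varphi_0\le\mu/\alpha<1$.

\emph{Step 3: a scalar inequality.} We claim that
\begin{equation}\label{eq:scalar}
-t\,\varphi(t,\min\{1,ct\})\le\varphi_0\qquad\text{for }0<t\le1 .
\end{equation}
For $t\ge1/c$, the left side is $(1+\gamma)t(\alpha-t)/(\alpha+\gamma t)$. This decreases on $[\alpha/2,\alpha]$ and is nonpositive for $t\ge\alpha$. Since $1/c\ge\alpha/2$, it suffices to consider $t\le1/c$. There the left side is the concave quadratic
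\[
g(t)=\frac{(\alpha-t)(ct+\gamma)}{\alpha c+\gamma}.
\]

If $\mu\ge1/3$, then $c=2$ and $\gamma=2\mu\alpha/(1-2\mu)\ge2\alpha$. So $g'(0)\le0$, and for $t\ge0$,
\[
g(t)\le g(0)=\frac{\alpha\gamma}{2\alpha+\gamma}=\mu=\varphi_0 .
\]

If $\mu<1/3$, then $c=(1+\mu)/\alpha$ and $1+\gamma=\mu(5-\mu)/\alpha$. Consequently,
\[
\alpha c+\gamma=\frac{2\mu(3-\mu)}\alpha,\qquad2-c+\gamma=\frac{\mu(3-\mu)}\alpha,\qquad\alpha(2-c)+\gamma=\frac{2\mu(1+\mu)}\alpha ,
\]
and therefore
\[
\max_tg(t)=\frac{\alpha c+\gamma}{4c}=\frac{\mu(3-\mu)}{2(1+\mu)}=\frac{\mu(2-c+\gamma)}{\alpha(2-c)+\gamma}=\varphi_0 .
\]
This proves \eqref{eq:scalar}.

\emph{Step 4: conclusion.} By \eqref{eq:diff} and \eqref{eq:scalar},
\[
\|Xh\|_n\|X(z+w)\|_n\ge\|Xz\|_n^2-\|Xw\|_n^2\ge2\eta s+\varphi_0(s-\Lambda)\ge\eta s .
\]
Since $\|z_j+w_j\|_2\le3\|h_j\|_2$, Lemma~\ref{lem:ext}(ii) with $\pi$ gives
\[
\|X(z+w)\|_n^2\le9(1+\gamma)\sum_j\|h_j\|_2^2/\pi_j=9(1+\gamma)(s+\Lambda)\le27(1+\gamma)s .
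\]
Thus \eqref{eq:goal} holds with $\Gamma=\sqrt{27(1+\gamma)}/\eta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:supp}}
\begin{proof}
Write $s=s^*$, and put $C_1=8/(1-\rho)$, $C_3=4(\Gamma^2+1)/(1-\rho)$ and $C_2=8C_3$. Work on the event of Lemma~\ref{lem:noise}. If the interval for $\lambda$ is nonempty, then $\sqrt\vartheta\ge256\tau$. So (a) gives $\|\beta_j^o\|_2\ge\sqrt\vartheta/2$ for $j\in\A^*$.

The claim holds for $k=0$. Suppose it holds for $k$. Let $\Delta=\A^k\triangle\A^*$ and $D=\max\{|\Delta|,1\}\le s$. Put $h=\beta^{k+1}-\beta^o$, $x=\|Xh\|_n$ and $v=\|h_{(\A^*)^c}\|_{2,1}$. The oracle residual is orthogonal to the groups in $\A^*$, so (a) gives
\[
L(\beta^{k+1})-L(\beta^o)\ge x^2/2-4\tau v .
\]
By the triangle inequality,
\[
\sum_{j\notin\A^k}\bigl(\|\beta_j^{k+1}\|_2-\|\beta_j^o\|_2\bigr)\ge\|h_{(\A^*\cup\A^k)^c}\|_{2,1}-\|h_{\A^*\setminus\A^k}\|_{2,1}=v-\|h_\Delta\|_{2,1}.
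\]
Theorem~\ref{thm:nsp} with $\B=\A^*$ gives $\|h_\Delta\|_{2,1}\le\sqrt D\|h\|_{[s]}\le\rho v+\Gamma\sqrt D\,x$. The objective at $\beta^{k+1}$ exceeds that at $\beta^o$ by at most $\lambda^2$, and $4\tau\le(1-\rho)\lambda/2$. Hence
\[
\frac{x^2}2+\frac{(1-\rho)\lambda v}2\le\lambda\Gamma\sqrt D\,x+\lambda^2\le\frac{x^2}4+(\Gamma^2+1)\lambda^2D .
\]
It follows that $x\le2\lambda\sqrt{(\Gamma^2+1)D}$ and $v\le2(\Gamma^2+1)\lambda D/(1-\rho)$. A second use of \eqref{eq:nsp} yields $\|h\|_{[s]}\le C_3\lambda\sqrt D$.

The sets $\A^*\setminus\A^{k+1}$ and $\A^{k+1}\setminus\A^*$ have the same size $b\le s$. Pair each $i$ in the first with a distinct $j$ in the second. Since $\|\beta_i^{k+1}\|_2\le\|\beta_j^{k+1}\|_2=\|h_j\|_2$,
\[
\sqrt\vartheta/2\le\|\beta_i^o\|_2\le\|h_i\|_2+\|h_j\|_2 .
\]
Squaring and summing gives $b\vartheta/4\le4\|h\|_{[s]}^2\le4C_3^2\lambda^2D\le\vartheta D/16$. Thus $|\A^{k+1}\triangle\A^*|=2b\le D/2$. If $\Delta$ is empty, this forces $b=0$. The induction is complete. At $k=\lfloor\log_2s\rfloor+1$ the bound is below one, so the output is $\A^*$.
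\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
Write $s=s^*$ and take $C_0=4C_1^2C_2^2\ge200$. Work on the event of Lemma~\ref{lem:noise}; part (c) applies by (A4). Put $\kappa=\xi\omega/n$ and $R^*=R(\A^*)$, so that $\kappa T_{\max}\le1$. By (b) with $\A=\emptyset$, $\|H_{\A^*}\varepsilon\|_n^2\le11s\tau^2\le11\sigma^2/\xi\le\sigma^2/(4\nu)$. Together with (c), this gives
\begin{equation}\label{eq:R}
\xi\tau^2/(4\nu)\le\kappa R^*\le5\xi\tau^2 .
\end{equation}
Let $\A\ne\A^*$ with $|\A|\le T_{\max}$, and define $a,b$ as in (b). The inequality $\mathrm{GIC}(\A)>\mathrm{GIC}(\A^*)$ is equivalent to
\begin{equation}\label{eq:want}
R(\A)-R^*>R^*\bigl(e^{\kappa(b-a)}-1\bigr).
\end{equation}
Comparing both sets with their union gives
\begin{equation}\label{eq:dec}
R(\A)-R^*=\|(H_{\A\cup\A^*}-H_\A)y\|_n^2-\|(H_{\A\cup\A^*}-H_{\A^*})\varepsilon\|_n^2 .
\end{equation}

Suppose $a\ge1.2b$. Then $a\ge1$, $a-b\ge a/6$ and $\kappa(a-b)\le1$. We have $e^{-t}-1\le-t/2$ on $[0,1]$. By \eqref{eq:R}, the right side of \eqref{eq:want} is at most $-a\xi\tau^2/(48\nu)<-11a\tau^2$. By \eqref{eq:dec} and (b), the left side is at least $-11a\tau^2$.

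Suppose $a<1.2b$. Then $b\ge1$ and $N=|\A\cup\A^*|<2.2s$. If $N>2s$, then $s\ge6$, so in every case $\chi(N)\le1.11$. Since $1-m<2\sqrt2-2$, Lemma~\ref{lem:ext}(i) gives $\|Xu\|_n^2\ge0.08\|u\|_2^2$ for $u$ supported on $\A\cup\A^*$. Therefore
\[
\|(H_{\A\cup\A^*}-H_\A)X\beta^*\|_n^2=\min_u\|X(\beta^*-u_\A)\|_n^2\ge0.08\,b\vartheta\ge16b\xi\tau^2 .
\]
By \eqref{eq:dec}, (b) and $\xi\ge600$,
\[
R(\A)-R^*\ge b\tau^2\bigl\{(4\sqrt\xi-5)^2-14\bigr\}>10b\xi\tau^2 .
\]
As $\kappa b\le1$, the right side of \eqref{eq:want} is at most $2\kappa bR^*\le10b\xi\tau^2$. This proves \eqref{eq:want} in both cases.

It remains to show $\A^*\in\mathcal C$. This is clear if $s\le T_0$. Otherwise $s>s_0$. By (A3), $\sqrt\vartheta\ge2C_1C_2\tau$. Using (a), we get $\|y\|_n\ge\|X\beta^o\|_n\ge\sqrt{m\vartheta}/2\ge C_1\tau$. Since $\lambda_{\min}\le\tau$, the grid contains some $\lambda\in[C_1\tau,2C_1\tau]$, and this $\lambda$ is at most $\sqrt\vartheta/C_2$. Theorem~\ref{thm:supp}, which was proved on the same event, shows that the run with this $\lambda$ and $T=s$ returns $\A^*$.
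\end{proof}

\subsection{Proof of Theorem \ref{thm:time}}
\begin{proof}
The grid has at most $\ell$ points, which gives the number of convex programs. In each program, eliminate the unpenalized groups by projection. Comparison with zero shows that the remaining coefficients of a minimizer lie in the Euclidean ball of radius $\|y\|_n^2/(2\lambda)$. On this ball, the objective divided by $\lambda^2$ is bounded by a polynomial in $p$ and $\|y\|_n/\lambda$. The ellipsoid method therefore reaches accuracy $\lambda^2$ in $O(p^2(\ell+\log p))$ steps, each costing $\mathrm{poly}(n,p)$ operations. Finally, one least-squares fit is needed for each of the $O(J^{T_0}+\ell T_{\max})$ candidates.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}
\begin{proof}
Choose $\mu\in(m,1/2)$ with $1<\Phi(\mu)<M$. If $\mu\ge1/3$, use case (i) of Lemma~\ref{lem:model} and put $d=s^2$. Otherwise use case (ii) and put $d=\lceil s/r\rceil$. In both cases $1+\gamma=\Phi(\mu)$ and $s/d\to r$. Let $P_k=\frac k{k-1}(I_k-\one\one^\top/k)$ and
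\[
\Sigma=\Bigl(1-\frac\theta s\Bigr)\begin{pmatrix}P_s&0\\0&P_d\end{pmatrix}+\frac\theta s\one\one^\top .
\]
For large $s$, $\Sigma$ is positive semidefinite with unit diagonal. Take $n=s+d$ and $X=\sqrt n\,\Sigma^{1/2}$. Let $S$ be the first $s$ coordinates. Uniformly over $2s$-sparse $u$, we have $u^\top\Sigma u=Q(u)+o(1)\|u\|_2^2$. Lemma~\ref{lem:model} then gives $\mathrm{GSRC}(2s;m,M)$ for large $s$. The vectors $\beta=\one_S$ and $\beta'=(s/d)\one_{S^c}$ have equal $\ell_1$ norms, and $\Sigma(\beta-\beta')=0$. (Null vectors of this two-level shape also underlie the examples of \cite{DG,CZ}.)
\end{proof}

\subsection{Proof of Theorem \ref{thm:hard}}
\begin{proof}
Suppose such an algorithm exists. Choose $\mu\in(m,1/2)$ with $\Psi(\mu)<M$, take $\theta$ from case (i) of Lemma~\ref{lem:model}, and put $s=k-1$. Let $W_i$ be the $i$th column of $W$, and $W_{-i}$ the matrix of the other columns. For each $i$, draw an independent $g\sim\mathcal N(0,2)$ and form
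\[
Z=\begin{pmatrix}W_{-i}\\ \sqrt{n_0\theta/s}\ \one^\top\end{pmatrix},\qquad
y=\begin{pmatrix}-2W_i\\ \sqrt{n_0\theta s}+g\end{pmatrix}.
\]
Rescale the columns of $Z$ to norm $\sqrt n$ to obtain $X$. Run the algorithm on $(X,y)$ and call its output $\hat S_i$. Declare $W$ planted if, for some $i$, the set $\hat U=\hat S_i\cup\{i\}$ has size $k$ and $\|W\one_{\hat U}\|_2^2\le kn_0/2$.

Under the null law, $\|W\one_{U'}\|_2^2/k\sim\chi^2_{n_0}$ for each fixed $k$-set $U'$. The test therefore errs with probability at most $N^ke^{-n_0/16}\to0$.

Under the planted law, fix $U$ and $i\in U$, and let $S=U\setminus\{i\}$. Each row has precision matrix $I+\one_U\one_U^\top$. Hence, given $W_{-i}$, the column $W_i$ is $\mathcal N(-\frac12W_{-i}\one_S,\frac12I)$. So $y=Z\one_S+\varepsilon$, where $\varepsilon\sim\mathcal N(0,2I)$ is independent of $Z$.

The rows of $W_{-i}$ have covariance $I-\one_S\one_S^\top/(s+2)\preceq I$. On any fixed $2s$ coordinates and for $t\le n_0$, their sample covariance is within $C\sqrt{(s+t)/n_0}$ of this matrix in operator norm, except with probability $2e^{-t}$ \cite[Theorem 4.6.1]{Ver}. Take $t=3s\log N=o(n_0)$ and use a union bound. With probability tending to one,
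\[
\|Zu\|_2^2/n_0=Q(u)+o(1)\|u\|_2^2\qquad\text{uniformly over $2s$-sparse }u .
\]
In particular, all the rescaling factors are $1+o(1)$, uniformly. By Lemma~\ref{lem:model}, $X$ satisfies $\mathrm{GSRC}(2s;m,M)$, and the model has $\A^*=S$ and $\vartheta=1+o(1)$. So $\hat S_i=S$ with probability tending to one. Finally, $\|W\one_U\|_2^2\sim\frac k{k+1}\chi^2_{n_0}$, which is below $kn_0/2$ with probability tending to one. The test runs in polynomial time and contradicts (H).
\end{proof}

\subsection{Proof of Proposition \ref{prop:signal}}
\begin{proof}
In both parts, fix $s^*-1$ active groups and their coefficients, each of squared norm $\vartheta$.

(i) There are at least $J/2$ positions for the last active group. By \eqref{eq:orth}, each resulting law has Kullback--Leibler divergence $n\vartheta/(2\sigma^2)=\frac14\log(J/2)$ from the law without that group. By Fano's inequality, the error probability is at least $1-\frac14-\log2/\log(J/2)\ge\frac12$.

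(ii) Give the last active group independent random coefficients $\pm\sigma/\sqrt n$. Let the errors be zero on the rows of that group, and independent signs $\pm\sigma$ elsewhere. The law of $y$ is then the same for every position of the last group.
\end{proof}

\section{Low-degree evidence for (H)}\label{app:ld}
Let $\mathcal L^{\le D}$ be the projection of the likelihood ratio onto polynomials of degree at most $D$, in $L^2$ of the null law. Let $O$ be the overlap of two independent uniform $k$-sets. The spiked Wishart formula of \cite{BKW}, in the form given in \cite[eq.~(8)]{DKWB}, reads
\[
\|\mathcal L^{\le D}\|^2=\E\sum_{d\le D/2}\frac1{d!}\Bigl(\frac O{k+1}\Bigr)^{2d}\prod_{a=0}^{d-1}\Bigl(\frac{n_0}2+a\Bigr).
\]
If $1\le D\le k^2/n_0$, the $d$th term is at most $(O^2/D)^d/d!\le(O^d/d!)^2$, so the sum is at most $e^{2O}$. Since $P(O=r)\le(k^2/N)^r/r!$, we get $\|\mathcal L^{\le D}\|^2\le\exp(e^2/k)\to1$. Thus polynomials of degree up to about $\sqrt k$ do not separate the two laws. This supports (H) but does not prove it. Only Theorem~\ref{thm:hard} depends on (H).

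\end{document}
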